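# Does Input Uncertainty Make Level Set Estimation Harder?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a machine cannot be set exactly, one needs the settings at which it works with high probability, and these must be found from tests that are themselves perturbed. We ask whether this problem, *reliable level set estimation*, is harder or easier than ordinary level set estimation. For Matérn-type priors of smoothness $\nu\ne1$ in dimension $d$, we determine the optimal misclassified volume, averaged over the reliability threshold. The result is sharp up to constants, jointly in the number of tests and the size of the perturbation. Input uncertainty slows the optimal rate exactly when $d=1$ and $\nu>1/\sqrt3$. It makes the rate polynomially faster whenever $d\ge2$, and also when $d=1$ and $\nu<1/\sqrt3$. For $\nu>1$ the comparison holds at every individual threshold.

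## 1 Introduction

A manufacturer who wants to know at which settings a machine meets its specification has to run costly tests. If the performance is an unknown function $f$ and the specification is $f<h$, this is *level set estimation* (LSE). Often the machine does not run exactly at the requested setting. Iwazaki, Inatsu and Takeuchi (2019) therefore call a setting reliable if the specification holds with probability above $\alpha$ under a random perturbation. They name the search for such settings *input uncertain reliable LSE* (IU-rLSE).

In their formulation the same perturbation acts twice. It prevents the experimenter from aiming at the boundary $\{f=h\}$, which is how active learning gains its advantage. It also replaces the target by a local average, in which estimation errors can cancel. We ask which effect is stronger, and answer by computing the optimal rate for each size of perturbation.

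**Related Work.** LSE with Gaussian process (GP) priors was studied by Gotovos et al. (2013) and Shekhar and Javidi (2019). Our sampling scheme borrows the refine-and-discard idea of the latter. The rate without perturbation is only our benchmark. For $\nu>1$ its exponent is the one familiar from active boundary estimation (Castro and Nowak, 2008).

For IU-rLSE, Iwazaki et al. (2019) prove accuracy and almost sure termination, without a rate. Later work on threshold probabilities gives upper bounds in terms of information gain (Iwazaki et al., 2020; Inatsu et al., 2021; Inatsu, 2025). These come without matching lower bounds, so they cannot decide the comparison.

The closest earlier result is that of Ramdas et al. (2014), who locate a one-dimensional classification threshold under unobserved uniform perturbations. They also find a size below which perturbations are harmless, and a regime in which they appear to help. They attribute the latter to a function class that shrinks as the perturbation grows. Here the prior is fixed, and the benefit comes from cancellation along the boundary.

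Related cancellation is known for a single excursion integral, in passive minimax estimation (Chen and Gao, 2025) and for occupation times observed without noise (Altmeyer, 2017). Our lower bound adapts the perturbation method of Le Cam and Assouad.

**Contribution.**

- We prove a lower bound for all adaptive IU-rLSE procedures, at every threshold and uniformly in the perturbation size.
- We give a procedure that matches it without logarithmic loss, on average over thresholds. For $\nu>1$ and a fixed perturbation size, it matches at every threshold.
- We determine when input uncertainty helps, and show that the original credible interval cannot deliver the gain under any acquisition function.

## 2 Preliminaries

Let $\mathcal D=\mathbb R^d/\mathbb Z^d$, with the maximum-norm distance $|\cdot|$. Fix $h\in\mathbb R$, $\sigma>0$ and a perturbation size $\tau\in[0,1/16]$. A test at the setting $x_t\in\mathcal D$ reveals

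$$s_t=x_t+\tau W_t,\qquad y_t=f(s_t)+\varrho_t,$$

where $W_t\sim g$ and $\varrho_t\sim\mathcal N(0,\sigma^2)$ are fresh independent variables. Let $G_x$ be the law of $x+\tau W$, and call $x+[-\tau,\tau]^d$ the *window* of $x$. For $\alpha\in(0,1)$ and a function $u$, put

$$p_x(u)=G_x\{u<h\},\qquad \mathcal H(u)=\{x\in\mathcal D:p_x(u)>\alpha\}.$$

We write $p_x$ and $\mathcal H$ when $u=f$.

A *procedure with budget $n\ge1$* chooses settings adaptively, possibly at random. It stops at a stopping time $T$ with $\mathbb ET\le n$ and returns a set $\hat{\mathcal H}$. It may know every parameter of the model. The optimal risk is

$$R_n(\tau,\alpha)=\inf\ \mathbb E\operatorname{vol}(\hat{\mathcal H}\triangle\mathcal H),$$

where the expectation includes the prior. When $\tau=0$ we have $\mathcal H=\{f<h\}$ for all $\alpha$. This is ordinary LSE, and we write $R_n(0)$.

### 2.1 Gaussian Process

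We assume the following throughout.

**(A1)** $f$ is a continuous centered GP with kernel $k(s,s')=\sum_{\omega\in\mathbb Z^d}\lambda_\omega e^{2\pi i\omega\cdot(s-s')}$, where $\lambda_\omega=\lambda_{-\omega}\asymp(1+|\omega|)^{-2\nu-d}$, $\nu>0$ and $\nu\neq1$.

**(A2)** The density $g$ is bounded and vanishes outside a convex body $K\subset[-1,1]^d$. It is continuous and positive in the interior of $K$, and $\|g(\cdot-v)-g\|_{L^1}\le C|v|$ for all $v$.

Periodized Matérn kernels satisfy (A1). Uniform and truncated Gaussian densities satisfy (A2). Unless stated otherwise, constants $c,C>0$ depend only on $d,k,g,h,\sigma$.

The reproducing kernel norm $\|\cdot\|_k$ is equivalent to the Sobolev norm of order $\nu+d/2$. Adaptive selection and stopping contribute no factor involving $f$ to the likelihood. Hence, given the history $\mathcal F_T$, the function $f$ is Gaussian, and its covariance has reproducing kernel norm

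$$\|u\|_T^2=\|u\|_k^2+\sigma^{-2}\sum_{t\le T}u(s_t)^2. \tag{1}$$

We use the exponents

$$\eta=\min(\nu,1),\qquad \kappa=2\nu+d-\eta,\qquad \zeta=\eta-\frac d2-\frac{\eta^2}{4\nu+2d}.$$

## 3 Proposed Method

### 3.1 Estimation of $\mathcal H$

Let $\pi(x)=\mathbb P(p_x>\alpha\mid\mathcal F_T)$, and return $\hat{\mathcal H}=\{\pi>1/2\}$. This rule minimizes the error probability at each $x$, and the minimum is $\mathbb E\min\{\pi(x),1-\pi(x)\}$.

### 3.2 Selection of Evaluation Points

Let $M=\lceil d(2\nu+d)^2\rceil$, and let $b_j$ be the smallest power of two that is at least $\max(\tau,2^{-j})$.

**Algorithm 1** (depth $J$). Set $A_0=\mathcal D$. For $j=0,\dots,J$:

1. Divide $A_j$ into dyadic cubes of side $b_j$, called *blocks*.
2. For each block $B$, make a new run of tests with settings uniform on $B+[-\tau,\tau]^d\subset\mathbb R^d$, reduced modulo 1. End the run when each cube in the subdivision of $B$ of mesh $2^{-j}/M$ has received at least $2^{2j\nu}$ of its inputs.
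3. Let $\bar y_{j,B}$ be the mean of the outputs of this run whose inputs fell in $B$.
4. Let $A_{j+1}$ be the union of the blocks with $|\bar y_{j,B}-h|\le(J-j)b_j^\eta$.

The sampling does not depend on $\alpha$. Its cost is bounded as follows (the proof is in Appendix B.1).

**Lemma 3.1.** *There is a constant $C_0$ such that $\mathbb ET\le C_0\,b_J^\eta\,2^{J(2\nu+d)}$.*

We take the largest $J$ for which this bound is at most $n$. If there is none, we make no tests.

## 4 Theoretical Result

Define

$$r_n(\tau)=\begin{cases}n^{-\nu/\kappa},&\tau\le n^{-1/\kappa},\\[2pt] \tau^{\zeta}\,n^{-\kappa/(4\nu+2d)},&\tau\ge n^{-1/\kappa}.\end{cases}$$

Equivalently,

$$r_n(\tau)=\ell^\nu(\ell/b)^{(d-\eta)/2},\quad\text{where }\ b=\max(\tau,\ell)\ \text{ and }\ n\ell^{2\nu+d}=b^\eta. \tag{2}$$

Formula (2) displays both effects. Tests spread over a neighborhood of the boundary of volume about $b^\eta$, which determines the attainable resolution $\ell$. The local error $\ell^\nu$ is then averaged over about $(b/\ell)^{d-\eta}$ boundary cells.

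**Theorem 4.1.** *For each compact interval $I\subset(0,1)$ there is $c_I>0$ such that, for all $n\ge1$, $\tau\in[0,1/16]$ and $\alpha\in I$,*

$$R_n(\tau,\alpha)\ge c_I\,r_n(\tau).$$

The proof is in Appendix C.

**Theorem 4.2.** *The proposed method has budget $n$ and satisfies the following.*

*(a) For all $n\ge 1$ and $\tau\in[0,1/16]$,*

$$\int_0^1\mathbb E\operatorname{vol}(\hat{\mathcal H}\triangle\mathcal H)\,d\alpha\le C\,r_n(\tau).$$

*(b) If $\nu>1$, then $\mathbb E\operatorname{vol}(\hat{\mathcal H}\triangle\mathcal H)\le C_{\tau,\alpha}\,r_n(\tau)$ for every $\tau$, $\alpha$ and $n$.*

The proof is in Appendix B. Together, the theorems give $\int_0^1R_n(\tau,\alpha)\,d\alpha\asymp r_n(\tau)$ uniformly in $n$ and $\tau$. They also answer our question.

**Corollary 4.3.** *Fix $\tau>0$. For every $\alpha$ if $\nu>1$, and for almost every $\alpha$ if $\nu<1$,*

$$R_n(\tau,\alpha)/R_n(0)=n^{\zeta/\kappa+o(1)}.$$

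*If $d\ge2$, then $\zeta<0$. If $d=1$, then $\zeta$ has the sign of $\nu-1/\sqrt3$.*

*Proof.* For large $n$, $r_n(\tau)/r_n(0)=\tau^\zeta n^{\zeta/\kappa}$, so only the upper bound for $\nu<1$ needs an argument. For $\alpha<\alpha'$ we have $|R_n(\tau,\alpha)-R_n(\tau,\alpha')|\le\mathbb P(\alpha<p_0\le\alpha')$, so $R_n$ is measurable in $\alpha$. By Theorem 4.2(a), $\sum_i i^{-2}R_{2^i}(\tau,\alpha)/r_{2^i}(\tau)$ is integrable, hence finite almost everywhere. Monotonicity in $n$ then gives $R_n=O(r_n\log^2n)$.

Finally, $\zeta=(3\nu^2-d^2)/(4\nu+2d)$ for $\nu<1$, and $\zeta=1-d/2-1/(4\nu+2d)$ for $\nu>1$. ∎

The gain depends on using posterior correlations. Iwazaki et al. (2019) use only the marginals $\Phi_s=\mathbb P(f(s)<h\mid\mathcal F_T)$, through the interval

$$\int\Phi_s\,dG_x\pm\beta^{1/2}\gamma(x),\qquad \gamma^2(x)=\int\Phi_s(1-\Phi_s)\,dG_x.$$

With zero tolerance, their rule leaves unclassified the set $\mathcal U_\alpha$ of settings whose interval straddles $\alpha$.

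**Proposition 4.4.** *For every $\tau$, every $\beta\ge1$ and every procedure with budget $n$, $\int_0^1\mathbb E\operatorname{vol}\,\mathcal U_\alpha\,d\alpha\ge R_n(0)$.*

*Proof.* The interval meets $[0,1]$ in length at least $\gamma(x)\ge2\gamma^2(x)$. Moreover,

$$\int2\gamma^2(x)\,dx=\int2\Phi_s(1-\Phi_s)\,ds\ge\int\min(\Phi_s,1-\Phi_s)\,ds.$$

The expectation of the right side is the risk of an ordinary LSE procedure that generates the perturbations itself. ∎

By contrast, suppose we classify $x$ whenever $\pi(x)\notin(\delta,1-\delta)$. By Markov's inequality and Theorem 4.2(a), the average unclassified volume is at most $Cr_n(\tau)/\delta$. For fixed $\tau,\delta>0$ and $\zeta<0$, this is polynomially smaller than $R_n(0)$.

## 5 Examples

The table lists the exponent $a$ in the optimal rate $n^{-a}$, computed from Section 4.

| $d$ | $\nu$ | Ordinary LSE | IU-rLSE, fixed $\tau>0$ |
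|---|---|---|---|
| 1 | 1/2 | 1/3 | 3/8 |
| 1 | 3/2 | 1/2 | 3/8 |
| 2 | 1/2 | 1/5 | 5/12 |
| 2 | 5/2 | 5/12 | 3/7 |
| 4 | 5/2 | 5/16 | 4/9 |
| 10 | 5/2 | 5/28 | 7/15 |

The IU-rLSE exponent equals $\frac12-\frac{\eta}{4\nu+2d}$. It always exceeds $1/3$, and it is worst near $\nu=1$, so both rougher and smoother priors are easier. As $d$ grows it increases to $1/2$, while the ordinary exponent tends to $0$. The constants do depend on $d$.

## 6 Conclusion

Under (A1) and (A2), input uncertainty worsens the rate of level set estimation only in dimension one, and there only when $\nu>1/\sqrt3$. For $\nu<1$, our upper bound covers the average over $\alpha$ and, up to logarithms, almost every $\alpha$. We have not proved it for every $\alpha$. The case $\nu=1$ and unbounded perturbations are not treated.

## Appendix A. Properties of the Prior

We use four standard facts about Gaussian elements of separable Banach spaces (Bogachev, 1998; Pisier, 1986). Here $\mathcal C$ is any closed symmetric convex set.

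- **(G1) Khatri–Šidák.** If $(X,V)$ is centered Gaussian and $V$ is real, then $\mathbb P(X\in\mathcal C,|V|\le t)\ge\mathbb P(X\in\mathcal C)\,\mathbb P(|V|\le t)$.
- **(G2) Cameron–Martin.** $\mathbb P(f-\psi\in\mathcal C)\ge e^{-\|\psi\|_k^2/2}\,\mathbb P(f\in\mathcal C)$.
- **(G3) Maurey–Pisier.** Let $X$ be Gaussian, let $X'$ be an independent copy of $X-\mathbb EX$, and let $F$ be $C^1$ with bounded derivative. Then $\mathbb E|F(X)-\mathbb EF(X)|\le\frac\pi2\,\mathbb E|DF(X)[X']|$.
- **(G4) Splitting.** If $\|\sum c_i\phi_i\|_k^2\le\sum c_i^2$ for all $(c_i)$, then $f$ can be realized as $f_0+\sum\xi_i\phi_i$, where the $\xi_i$ are independent standard normals, independent of $f_0$.

The variable $Z=\int f\sim\mathcal N(0,\lambda_0)$ is independent of $\tilde f=f-Z$, and hence of all increments of $f$. Its density is bounded above, and bounded below on bounded sets. We refer to the use of these facts as *integrating over $Z$*.

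We have

$$\mathbb E(f(s)-f(s'))^2=4\sum_\omega\lambda_\omega\sin^2(\pi\omega\cdot(s-s'))\asymp|s-s'|^{2\eta},$$

by splitting the sum at $|\omega|\asymp1/|s-s'|$. Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007) then give, for any cube $B$ of side $b$,

$$\mathbb P(\operatorname{osc}_Bf\ge tb^\eta)\le Ce^{-ct^2}. \tag{3}$$

Integrating over $Z$ gives

$$\mathbb P(|f(s)-h|\le\varepsilon,\ |f(s')-h|\le\varepsilon)\le C\varepsilon\,\mathbb P(|f(s)-f(s')|\le2\varepsilon)\le\frac{C\varepsilon^2}{|s-s'|^\eta}. \tag{4}$$

If $\nu>1$, then $f$ is a Gaussian element of $C^1(\mathcal D)$, so $\|\nabla f\|_\infty$ has all moments.

**Lemma A.1.** *Let $\phi$ be smooth with compact support, and let $\ell\le1$. If the functions $\phi_i=\ell^\nu\phi((\cdot-z_i)/\ell)$ have disjoint supports embedded in $\mathcal D$, then $\|\sum c_i\phi_i\|_k^2\le C_\phi\sum c_i^2$.*

*Proof.* For an integer $q\ge0$, the squared Sobolev norm of order $q$ is at most $C\ell^{2\nu+d-2q}\sum c_i^2$. Interpolate at order $\nu+d/2$. ∎

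The next lemma shows that, at every scale, $f$ resembles a ramp with probability bounded below.

**Lemma A.2.** *For $\varsigma\in(0,1/2]$ there is $c_\varsigma>0$ with the following property. For all $z\in\mathcal D$ and $0<r\le1/16$, there is an event $\mathcal S$, determined by $\tilde f$ and of probability at least $c_\varsigma$, on which*

$$\|\tilde f\|_\infty\le1/c_\varsigma,\qquad |f(z+ru)-f(z)-r^\eta u_1|\le\varsigma r^\eta\quad(|u|\le3).$$

*If $\nu>1$, then on $\mathcal S$ also $\partial_1f\ge1/2$ throughout $z+[-3r,3r]^d$.*

*Proof.* The bound on $\|\tilde f\|_\infty$ can be imposed last, at an arbitrarily small cost in probability.

If $\nu>1$, the law of $f$ has full support in $C^1$, because its reproducing kernel space contains all trigonometric polynomials. Require $\nabla f$ to be within $\varsigma/(3d)$ of $e_1$ on $z+[-1/4,1/4]^d$.

If $\nu<1$, let $F(u)=r^{-\nu}f(z+ru)$ on $[-3,3]^d$. For each $i\ge0$, require all increments of $F$ between neighbors in the grid $2^{-i}\mathbb Z^d$ to have absolute value at most $\varsigma'2^{-i\nu/2}$. By (G1), this has probability at least

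$$\prod_{i\ge0}\mathbb P\big(|\mathcal N(0,1)|\le c\varsigma'2^{i\nu/2}\big)^{C2^{id}}>0.$$

For small $\varsigma'$, chaining then gives $\sup|F-F(0)|\le\varsigma$. Now apply (G2) to this last event with $\psi=r^\nu\phi((\cdot-z)/r)$, where $\phi$ is smooth, supported in $(-4,4)^d$ and equal to $u_1$ on $[-3,3]^d$. Lemma A.1 gives $\|\psi\|_k\le C$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Preparation of the proof

For the analysis, generate in advance an independent run for every stage $j$ and every dyadic cube of side $b_j$. The algorithm reads only the runs it needs. All inputs and output noises in these runs are independent of $f$.

*Proof of Lemma 3.1.* A block at stage $j$ has $N_j=(Mb_j2^j)^d$ subcubes. Each test of its run hits a given subcube with probability at least $3^{-d}/N_j$. By Chernoff's bound and a union bound, the expected length of the run is at most

$$CN_j(2^{2j\nu}+\log N_j)\le Cb_j^d\,2^{j(2\nu+d)}.$$

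Integrating over $Z$ in the retention test gives $\mathbb E\operatorname{vol}A_j\le C(J-j+1)b_j^\eta$. The run lengths at stage $j$ are independent of $A_j$, and $b_j\le2^{J-j}b_J$. Therefore

$$\mathbb ET\le Cb_J^\eta2^{J(2\nu+d)}\sum_{j\le J}(J-j+1)2^{-(J-j)\kappa},$$

and the sum is bounded. ∎

Subdivide each block discarded at a stage $j<J$, and each block processed at stage $j=J$, into dyadic cubes of side $2^{-j}$. Call these cubes *leaves*. They partition $\mathcal D$. Write $\ell_Q$ for the side of a leaf $Q$.

**Lemma B.1.** $\displaystyle\sum_{Q\text{ leaf}}\ell_Q^{-2\nu}\sup_Q|u|^2\le C\|u\|_T^2$ *for all $u$ with $\|u\|_k<\infty$.*

*Proof.* Let $m=\nu+d/2$, and let $|u|_{m,Q}$ be the Sobolev–Slobodeckij seminorm, so that $\sum_Q|u|_{m,Q}^2\le C\|u\|_k^2$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling give a polynomial $P$ of degree less than $m$ with

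$$\sup_Q|u-P|\le C\ell_Q^\nu|u|_{m,Q}.$$

Markov's polynomial inequality gives $|\partial_iP|\le2m^2\ell_Q^{-1}\sup_Q|P|$ on $Q$. Since $M\ge4dm^2$, we have $|P|\ge\frac12\sup_Q|P|$ on one of the $M^d$ subcubes of $Q$. Summing $P^2$ over $\lceil\ell_Q^{-2\nu}\rceil$ inputs in that subcube yields

$$\ell_Q^{-2\nu}\sup_Q|u|^2\le C\sum_{s_t\in Q}u(s_t)^2+C|u|_{m,Q}^2.$$

Sum over $Q$ and use (1). ∎

### B.2 Proof of part (a)

If no depth is affordable, then $n$ is bounded and the theorem is trivial. Otherwise put

$$a_j=2^{-j\nu}(2^{-j}/b_j)^{(d-\eta)/2}.$$

By (2) and the choice of $J$, we have $a_J\asymp r_n(\tau)$. Since $a_j\le2^{(J-j)\kappa/2}a_J$,

$$\sum_{j\le J}a_je^{-c(J-j)^2}\le Cr_n(\tau). \tag{5}$$

Fix $x$ and $0<\varepsilon\le b_J^\eta/2$. Let $\vartheta$ decrease smoothly from 1 to 0 across $[h-\varepsilon,h+\varepsilon]$, with $|\vartheta'|\le1/\varepsilon$. Define

$$p^\varepsilon=\int\vartheta(f)\,dG_x,\qquad L(ds)=|\vartheta'(f(s))|\,G_x(ds),\qquad V_j^2=\sum_QL(Q)^2,$$

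where the last sum is over all dyadic cubes of side $2^{-j}$. As $\varepsilon\to0$, $p^\varepsilon\to p_x$ in $L^1$.

Let $\bar\varrho_{j,B}$ be the noise part of $\bar y_{j,B}$. Given the inputs, it is normal with standard deviation at most $\sigma b_j^\eta$. Let $\mathcal B_j$ be the event that some dyadic cube $B$ of side $b_j$ meeting the window of $x$ has

$$\operatorname{osc}_Bf+|\bar\varrho_{j,B}|\ge(J-j)b_j^\eta/2.$$

At most $C$ such cubes meet the window, so (3) gives $\mathbb P(\mathcal B_j)\le Ce^{-c(J-j)^2}$. The event $\mathcal B_j$ does not involve $Z$.

If a leaf of side $2^{-j}$ has $L(Q)>0$, then $\mathcal B_j$ occurs. For $j=J$ the event is certain. For $j<J$, the block of $Q$ was discarded although it contains a point of the window with $|f-h|\le\varepsilon$.

Let $\chi:[0,1]\to[0,1]$ be nondecreasing and $C^1$. The derivative of $\chi(p^\varepsilon)$ in the direction $u$ is $-\chi'(p^\varepsilon)\int u\,dL$. If $u$ is an independent centered posterior draw, Lemma B.1 and Cauchy–Schwarz bound the standard deviation of $\int u\,dL$ by

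$$\sup_{\|u\|_T\le1}\int u\,dL\le C\Big(\sum_{Q\text{ leaf}}\ell_Q^{2\nu}L(Q)^2\Big)^{1/2}\le C\sum_{j\le J}2^{-j\nu}\mathbf 1_{\mathcal B_j}V_j.$$

Applying (G3) given $\mathcal F_T$, we obtain

$$\mathbb E\big|\chi(p^\varepsilon)-\mathbb E[\chi(p^\varepsilon)\mid\mathcal F_T]\big|\le C\sum_{j\le J}2^{-j\nu}\,\mathbb E[\chi'(p^\varepsilon)\mathbf 1_{\mathcal B_j}V_j]. \tag{6}$$

We bound the terms in two ways. First, $V_j\le L(\mathcal D)=-\partial p^\varepsilon/\partial Z$, and $\chi(p^\varepsilon)$ has total variation at most 1 as a function of $Z$. Integrating over $Z$ gives

$$\mathbb E[\chi'(p^\varepsilon)\mathbf 1_{\mathcal B_j}V_j]\le C\,\mathbb P(\mathcal B_j). \tag{7}$$

Second, suppose that $d>\eta$ and $2^{-j}<\tau$. Integrating (4) over pairs in the window with $|s-s'|\le2^{-j}$ gives

$$\mathbb EV_j^2\le C\tau^{-d}2^{-j(d-\eta)}. \tag{8}$$

If $V_j>0$, then $|f(x)-h|$ is at most $\varepsilon$ plus the oscillation of $f$ on the window. Integrating over $Z$, and then using (3) and Cauchy–Schwarz, gives $\mathbb P(V_j>0,\mathcal B_j)\le C\tau^\eta\,\mathbb P(\mathcal B_j)^{1/2}$. Hence

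$$\mathbb E[\mathbf 1_{\mathcal B_j}V_j]\le C(2^{-j}/\tau)^{(d-\eta)/2}\,\mathbb P(\mathcal B_j)^{1/4}. \tag{9}$$

Take $\chi(p)=p$. Use (9) where it applies, and (7) when $d=\eta$ or $2^{-j}\ge\tau$. In both cases the $j$th term of (6) is at most $Ca_je^{-c(J-j)^2}$. Letting $\varepsilon\to0$ and using (5), we find that $\hat p_x=\mathbb E[p_x\mid\mathcal F_T]$ satisfies

$$\mathbb E|p_x-\hat p_x|\le Cr_n(\tau).$$

The left side is the error probability of the rule $\mathbf 1[\hat p_x>\alpha]$, integrated over $\alpha$. The rule of Section 3.1 does at least as well. Integrating over $x$ proves (a). ∎

### B.3 Proof of part (b)

The case $\tau=0$ follows from (a). Fix $\tau>0$ and $\alpha$, and allow constants to depend on them. Then $\eta=1$ and $a_j\asymp2^{-j\kappa/2}$.

**Lemma B.2.** *Let $d\ge2$. There are $\rho,\delta_0>0$, independent of $x$, with the following property. Let $B$ be empty or a cube of radius $2\rho$. Let $\psi\ge0$ be continuous and equal to 1 outside $B$, and let $u\in C^1$. For $\delta\le\delta_0$, the set*

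$$\{y\in\mathbb R:|p_x(u+y\psi)-\alpha|\le2\delta\}$$

*has diameter at most $C\delta\sup_{B^c}|\nabla u|$.*

*Proof.* Let $\delta_0=\min(\alpha,1-\alpha)/4$. By (A2), there is a compact convex set $K'$ with $G_x(K')\ge1-\delta_0$ on which the density of $G_x$ is bounded below. For any measurable $E$,

$$\iint_{K'\times K'}\int_0^1\mathbf 1_E((1-t)s+ts')\,dt\,ds\,ds'\le C\operatorname{vol}E. \tag{10}$$

To see this, integrate first over $s$ when $t\le1/2$, and over $s'$ otherwise.

A segment in $K'$ that meets $B$ spends at least a fraction $\rho$ of its length in the concentric cube of radius $3\rho$. By (10), the pairs $(s,s')$ with such a segment have measure at most $C\rho^{d-1}$.

Let $y_1<y_2$ belong to the set in the statement. The sets $K'\cap\{u+y_2\psi<h\}$ and $K'\cap\{u+y_1\psi\ge h\}$ each have $G_x$-mass at least $\delta_0$. For small $\rho$, the pairs that join them by a segment avoiding $B$ therefore have measure at least $c$.

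Each such segment spends a fraction at least $c(y_2-y_1)/\sup_{B^c}|\nabla u|$ of its length in

$$E=(K'\setminus B)\cap\{h-y_2\le u<h-y_1\}.$$

Since $\psi\ge0$, we have $G_x(E)\le4\delta$, and so $\operatorname{vol}E\le C\delta$. Now apply (10). ∎

In (6), choose $\chi=0$ on $[0,\alpha]$ and $\chi=1$ on $[\alpha+\delta,1]$, with $\chi'\le2/\delta$. We claim that, uniformly in small $\delta$,

$$\limsup_{\varepsilon\to0}\mathbb E[\chi'(p^\varepsilon)\mathbf 1_{\mathcal B_j}V_j]\le C2^{-j(d-1)/2}e^{-c(J-j)^2}. \tag{11}$$

If $d=1$ or $2^{-j}>\min(\rho,\tau/2)$, this follows from (7). Otherwise let $\mathcal I=\{|p_x-\alpha|\le2\delta\}$. Outside $\mathcal I$, the integrand vanishes unless $|p^\varepsilon-p_x|>\delta$. By (8), that part tends to zero with $\varepsilon$. The remainder is at most

$$\frac2\delta\,\mathbb P(\mathcal I\cap\mathcal B_j)^{1/2}\,\big(\mathbb E[\mathbf 1_{\mathcal I}V_j^2]\big)^{1/2}.$$

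For the first factor, Lemma B.2 with $u=\tilde f$, $\psi=1$ and $y=Z$ gives

$$\mathbb P(\mathcal I\cap\mathcal B_j)\le C\delta\,\mathbb E[\|\nabla f\|_\infty\mathbf 1_{\mathcal B_j}]\le C\delta e^{-c(J-j)^2}.$$

For the second, fix $s,s'$ with $|s-s'|\le2^{-j}$, and let $\mathcal J$ be the event on the left of (4). Take a smooth $\psi\ge0$ that vanishes within distance $\rho$ of $s$ and equals 1 beyond distance $2\rho$. By (G4), $f=u+Y\psi$, where $Y\sim\mathcal N(0,\|\psi\|_k^{-2})$ is independent of $u$.

The event $\mathcal J$ depends only on $u$, and $\nabla u=\nabla f$ beyond distance $2\rho$ from $s$. Apply Lemma B.2, then integrate over $Z$, then apply (G1) to the sublevel sets of $\|\nabla f\|_\infty$:

$$\begin{aligned}\mathbb P(\mathcal I\cap\mathcal J)&\le C\delta\,\mathbb E[\|\nabla f\|_\infty\mathbf 1_{\mathcal J}]\\&\le C\delta\varepsilon\,\mathbb E\big[\|\nabla f\|_\infty\mathbf 1\{|f(s)-f(s')|\le2\varepsilon\}\big]\le\frac{C\delta\varepsilon^2}{|s-s'|}.\end{aligned}$$

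Integration over $s,s'$ gives $\mathbb E[\mathbf 1_{\mathcal I}V_j^2]\le C\delta2^{-j(d-1)}$. This proves (11).

Let $\varepsilon\to0$ and then $\delta\to0$ in (6). The left side tends to

$$2\,\mathbb E[\pi(x)(1-\pi(x))]\ge\mathbb E\min\{\pi(x),1-\pi(x)\}.$$

By (11) and (5), this is at most $Cr_n(\tau)$, uniformly in $x$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Preparation of the proof

Fix a procedure with budget $n$. Constants may now depend on $I$.

Let $\ell\le1/16$ be a power of two, to be chosen below. Call the dyadic cubes $Q$ of side $\ell$ *cells*, and let $z_Q$ be their lower corners. Fix a smooth $\phi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. By Lemma A.1 and (G4), for a small constant $a\in(0,1]$ we may write

$$f=f_0+\sum_Q\xi_Q\phi_Q,\qquad\phi_Q=a\ell^\nu\phi((\cdot-z_Q)/\ell).$$

Note that $f=f_0$ at all corners. Let $\mathcal F=\sigma(f_0,\mathcal F_T)$. The supports of the $\phi_Q$ are disjoint, so given $\mathcal F$ the $\xi_Q$ are independent normals with precisions $1+\sigma^{-2}\sum_t\phi_Q(s_t)^2$.

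Call a cell *heavy* if it receives more than $\sigma^2\ell^{-2\nu}$ inputs, and *light* otherwise. A light cell has precision at most 2.

**Lemma C.1.** *Let $\Gamma_i\subset\mathcal D$ be disjoint, and let $\theta,w>0$. For each $i$, let $U_i$ be an $\mathcal F$-measurable set of at most $\theta^{-2}$ light cells, and put $v_i=\theta\sum_{Q\in U_i}\phi_Q$. Let $\mathcal G_i\subset\mathcal E_i$ be events with $\mathcal E_i\in\mathcal F$, and suppose that on $\mathcal G_i$,*

$$\operatorname{vol}\big(\Gamma_i\cap(\mathcal H(f-v_i)\setminus\mathcal H(f))\big)\ge w.$$

*Then*

$$\mathbb E\operatorname{vol}(\hat{\mathcal H}\triangle\mathcal H)\ge\frac w{28}\cdot\frac{(\sum_i\mathbb P(\mathcal G_i))^2}{\sum_i\mathbb P(\mathcal E_i)}.$$

*Proof.* Let $\mathrm{err}_i(u)=\operatorname{vol}(\Gamma_i\cap(\hat{\mathcal H}\triangle\mathcal H(u)))$ and $P_i=\mathbb P(\mathcal E_i,\ \mathrm{err}_i(f)\ge w/2)$. Given $\mathcal F$, the likelihood ratio of $f-v_i$ with respect to $f$ has second moment at most $\exp(2\theta^2\#U_i)\le e^2$. By Cauchy–Schwarz,

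$$\mathbb P(\mathcal E_i,\ \mathrm{err}_i(f-v_i)\ge w/2)\le e\sqrt{\mathbb P(\mathcal E_i)P_i}.$$

On $\mathcal G_i$ we have $\mathrm{err}_i(f)+\mathrm{err}_i(f-v_i)\ge w$. Hence $\mathbb P(\mathcal G_i)\le(1+e)\sqrt{\mathbb P(\mathcal E_i)P_i}$. The risk is at least $\frac w2\sum_iP_i$ and $(1+e)^2<14$, so Cauchy–Schwarz over $i$ finishes the proof. ∎

### C.2 Small perturbations

Suppose that $\tau\le c_0n^{-1/\kappa}/16$, where $c_0\le1/16$ is a small constant. Let $\ell$ be the largest power of two not exceeding $c_0n^{-1/\kappa}$. Then $\tau\le\ell/8$.

Let $\Gamma_Q$ be the central cube of $Q$ of side $\ell/4$, and let $q_x=\inf\{t:G_x\{f<t\}>\alpha\}$. Then $x\in\mathcal H$ exactly when $q_x<h$. For $x\in\Gamma_Q$, the bump $\phi_Q$ equals $a\ell^\nu$ on the window of $x$. Thus

$$\Gamma_Q\cap(\mathcal H(f-\phi_Q)\setminus\mathcal H(f))=\{x\in\Gamma_Q:h\le q_x<h+a\ell^\nu\}.$$

Let $\mathcal S$ be the event of Lemma A.2 for $(z,r,\varsigma)=(z_Q,\ell,1/2)$. Let $X_Q$ be the volume of the displayed set, multiplied by $\mathbf 1_{\mathcal S}$. With $\mu=\ell^{\nu+d-\eta}$, we have three facts.

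- $\mathbb EX_Q\ge c\ell^{\nu+d}=c\mu\ell^\eta$. This follows by integrating over $Z$, since $q_x-Z$ depends only on $\tilde f$ and is bounded on $\mathcal S$.
- $X_Q\le2\mu$. This is trivial for $\nu<1$. For $\nu>1$, on $\mathcal S$ the quantile $q_x$ increases at rate at least $1/2$ in the direction $e_1$.
- $X_Q=0$ outside $\mathcal E_Q=\{|f(z_Q)-h|\le3\ell^\eta\}\in\mathcal F$, and $\mathbb P(\mathcal E_Q)\le C\ell^\eta$.

Consequently $\mathbb P(X_Q\ge c_1\mu)\ge c\ell^\eta$ for a small constant $c_1$. Let $\mathcal G_Q$ be the event that $X_Q\ge c_1\mu$ and $Q$ is light. The expected number of heavy cells is at most $Cn\ell^{2\nu}\le Cc_0^\kappa\ell^{\eta-d}$. For small $c_0$, therefore, $\sum_Q\mathbb P(\mathcal G_Q)\ge c\ell^{\eta-d}$.

Apply Lemma C.1 with $\theta=1$, taking $U_Q=\{Q\}$ if $Q$ is light and $U_Q=\emptyset$ otherwise. The risk is at least $c\mu\ell^{\eta-d}=c\ell^\nu\ge c\,r_n(\tau)$.

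### C.3 Large perturbations

Fix $c_0$ as above, and suppose that $\tau>c_0n^{-1/\kappa}/16$. Let $\ell$ be the largest power of two not exceeding $c_*(\tau^\eta/n)^{1/(2\nu+d)}$, where the small constant $c_*$ is chosen last. Then $\ell\le Cc_*\tau$. Put $N=(\tau/\ell)^{d-\eta}\ge1$. Once $c_*$ is fixed, $r_n(\tau)\asymp\ell^\nu N^{-1/2}$.

**Step 1: a change of the level set moves the reliable set.** Choose $w^*$ in the interior of $K$ whose first coordinate is the $\alpha$-quantile of the first coordinate of $W$. Choose $\rho\in(0,1/4]$ and $g_0>0$ such that $g\ge g_0$ on $w^*+[-2\rho,2\rho]^d$. For $\alpha\in I$, the points $w^*$ can be taken on one compact segment in the interior of $K$, so $\rho$ and $g_0$ are uniform over $I$.

Let $z$ range over the dyadic grid with mesh in $[\tau,2\tau)$. These points are corners of cells, and their number is of order $\tau^{-d}$. Define

$$\Omega_z=z+\tau[-\rho,\rho]^d,\qquad\Gamma_z=\Omega_z-\tau w^*,\qquad\mathcal E_z=\{|f(z)-h|\le\rho\tau^\eta/4\}\in\mathcal F.$$

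The $\Gamma_z$ are disjoint, and $\mathbb P(\mathcal E_z)\le C\tau^\eta$. Let $\mathcal S_z$ be the event of Lemma A.2 with $r=\tau$ and $\varsigma=\rho/16$. We claim that on $\mathcal S_z\cap\mathcal E_z$, every continuous $v\ge0$ satisfies

$$\operatorname{vol}\big(\Gamma_z\cap(\mathcal H(f-v)\setminus\mathcal H(f))\big)\ge c\operatorname{vol}\{s\in\Omega_z:h\le f(s)<h+v(s)\}. \tag{12}$$

Indeed, for $x=z-\tau w^*+\tau u\in\Gamma_z$ and $W\in K$,

$$\big|\tau^{-\eta}(f(x+\tau W)-h)-(u+W-w^*)_1\big|<\rho/2.$$

So $p_x\ge\alpha+c$ on the face $u_1=-\rho$, and $p_x\le\alpha-c$ on the face $u_1=\rho$.

Write the volume on the right of (12) as $\tau^dy$, where $y\le1$. Then $p_x(f-v)\ge p_x+g_0y$ throughout $\Gamma_z$. By (A2), $x\mapsto p_x$ is $C/\tau$-Lipschitz. Every segment crossing $\Gamma_z$ in the direction $e_1$ therefore contains a set of length at least $c\tau y$ on which $\alpha-g_0y<p_x\le\alpha$. This proves (12).

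**Step 2: the change is spread over many cells.** Let $\theta\in(0,1]$, $\varepsilon=\theta\ell^\nu$ and $\mu=\varepsilon\tau^{d-\eta}$. No constant in this step depends on $\theta$ or on sufficiently small $c_*$. For cells $Q\subset\Omega_z$, put

$$Y_Q=\mathbf 1_{\mathcal S_z\cap\mathcal E_z}\operatorname{vol}\{s\in Q:h\le f(s)<h+\theta\phi_Q(s)\}.$$

Suppose that $|s-z|\le\rho\tau/16$ and $|f(s)-h|\le\varepsilon$. Since $\varepsilon\le\rho\tau^\eta/8$ for small $c_*$, the event $\mathcal S_z$ then implies $\mathcal E_z$. Integrating over $Z$, and over the cells consisting of such points $s$, gives

$$\mathbb E\sum_QY_Q\ge c\varepsilon\tau^d=c\mu\tau^\eta.$$

Let $\mathcal A_z$ be the set of cells $Q\subset\Omega_z$ with $|f(z_Q)-h|\le\Lambda\ell^\eta$. It is determined by $f_0$. A point $s$ counted by $Y_Q$ with $Q\notin\mathcal A_z$ has $|f(s)-f(z_Q)|>(\Lambda-1)\ell^\eta$. By integration over $Z$ and Chebyshev's inequality, such cells contribute at most $C\mu\tau^\eta/(\Lambda-1)^2$. Fix $\Lambda$ large enough that $X_z=\sum_{Q\in\mathcal A_z}Y_Q$ satisfies

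$$\mathbb EX_z\ge c\mu\tau^\eta.$$

We also have

$$\mathbb EX_z^2\le C\mu^2\tau^\eta,\qquad\mathbb E\sum_QY_Q^2\le C\mu^2\tau^\eta/N,\qquad\mathbb E\,\#\mathcal A_z\le CN\tau^\eta. \tag{13}$$

The third bound follows by integrating over $Z$. If $d>\eta$, the first two follow by integrating (4) over $\Omega_z^2$ and over each $Q^2$, respectively. If $d=\eta=1$, then $N=1$ and $f'\ge1/2$ on $\Omega_z$ when $\mathcal S_z$ occurs. Thus $\sum_QY_Q\le2\mu\mathbf 1_{\mathcal E_z}$, which gives both bounds.

Since $X_z$ vanishes outside $\mathcal E_z$, a small constant $c_2$ satisfies $\mathbb E[X_z\mathbf 1\{X_z\ge c_2\mu\}]\ge\frac12\mathbb EX_z$. Cauchy–Schwarz and (13) then give $\mathbb P(X_z\ge c_2\mu)\ge c\tau^\eta$. By Markov's inequality and (13), there is a constant $C_2\ge1$ such that the event

$$\mathcal G_z'=\Big\{X_z\ge c_2\mu,\quad\sum_QY_Q^2\le C_2\mu^2/N,\quad\#\mathcal A_z\le C_2N\Big\}$$

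has probability at least $c\tau^\eta$. Now set $\theta=(C_2N)^{-1/2}$.

**Step 3: few of these cells can be heavy.** Let $\mathcal A'_z=\mathcal A_z$ if $\#\mathcal A_z\le C_2N$, and let $\mathcal A'_z=\emptyset$ otherwise. These sets are determined by $f_0$.

Every window meets at most $C$ of the sets $\Omega_z$, and $G_x$ has density at most $C\tau^{-d}$. Given $f_0$, the past and the chosen setting, a test therefore lands in a cell of $\bigcup_z\mathcal A'_z$ with probability at most $CN\ell^d\tau^{-d}$. Let $H_z$ be the number of heavy cells in $\mathcal A'_z$. Since $\mathbb ET\le n$,

$$\mathbb E\sum_zH_z\le CnN\ell^{2\nu+d}\tau^{-d}\le Cc_*^{2\nu+d}N\tau^{\eta-d}.$$

Put $\mathcal G_z=\mathcal G'_z\cap\{H_z\le c_2^2N/(4C_2)\}$. For small $c_*$, Markov's inequality gives

$$\sum_z\mathbb P(\mathcal G_z)\ge c\tau^{\eta-d}.$$

**Step 4: conclusion.** Let $U_z$ be the set of light cells in $\mathcal A'_z$, so that $\#U_z\le\theta^{-2}$. On $\mathcal G_z$, the heavy cells contribute at most $(H_z\sum_QY_Q^2)^{1/2}\le c_2\mu/2$ to $X_z$. Hence $\sum_{Q\in U_z}Y_Q\ge c_2\mu/2$.

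By (12), Lemma C.1 applies with $w=c\mu$. Since $\sum_z\mathbb P(\mathcal E_z)\le C\tau^{\eta-d}$, the risk is at least

$$c\mu\tau^{\eta-d}=c\,\theta\ell^\nu\ge c\,\ell^\nu N^{-1/2}\ge c\,r_n(\tau).$$

Together with Section C.2, this proves Theorem 4.1. ∎
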